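# On the largest order that a rotation-invariant method can reveal on a high-dimensional sphere

Claude

*Autonomous unpublished manuscript*

## SUMMARY

High-dimensional theory for order determination assumes that the response depends on a few linear combinations of the predictor. We ask whether data could contradict this assumption. Let the predictor be uniform on a sphere in $\mathbb R^p$, with bounded conditional densities given the response, and let the sample size satisfy $n\le p/(\log p)^7$. No index structure or smoothness is assumed. We prove that no rotation-invariant method can asymptotically distinguish such a regression from one of low order. Any order much larger than $n^2/p$ suffices, and this rate cannot be improved. If the response has $H$ classes and $n\asymp p^\gamma$ with $\gamma<1$, a bounded order suffices. Outside a discrete set of $\gamma$ we find the exact bound: it is the number of rooted trees with fewer than $1/\{2(1-\gamma)\}$ vertices, coloured with $H-1$ colours. Thus the limit of $H-1$ directions, known for sliced inverse regression, binds every valid invariant method while $n=o(p^{3/4})$. For $\gamma<1$ and class probabilities bounded below, we also show that the eigenvalues of one explicit matrix determine how many directions can be established in a given regression, and we construct an estimator that attains this number.

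*Some key words:* Candidate matrix; Dimension reduction; Invariance; Order determination; Sliced inverse regression; Total variation.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a $p$-dimensional predictor by $d$ linear combinations that carry all its information about a response. Finding the smallest such $d$ is called order determination. When $p$ diverges, it is customary to hold $d$ fixed. Luo & Li (2021, §5) do so for their predictor augmentation estimator, and appeal to the experience that a few directions usually account for most of what can be explained. This raises a question. Is a small estimated order a property of the regression, or would a sample of the same size have produced it whatever the regression was?

Three lines of work bear on this question. The first constructs estimators of $d$. It includes sequential tests (Li, 1991; Bura & Yang, 2011), information criteria (Zhu et al., 2006), the ladle estimator (Luo & Li, 2016), predictor augmentation (Luo & Li, 2021; Radojičić & Virta, 2025) and predictive tests (Yu et al., 2026). Its guarantees typically require directions that can be estimated. For sliced inverse regression without sparsity, consistent estimation needs $p/n\to0$ (Lin et al., 2018).

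The second shows that a signal can be detected long before it can be located. About $p^{1/2}$ observations suffice in linear regression (Ingster et al., 2010) and in related parametric models (Kong & Valiant, 2018). The impossibility of estimating directions when $n\ll p$ therefore does not settle how many can be counted.

The third finds the sample sizes needed to recover index models (Mondelli & Montanari, 2019; Troiani et al., 2024; Damian et al., 2025; Latourelle-Vigeant & Misiakiewicz, 2026). This work is the closest to ours in technique. It starts from a fixed number of indices, which is the assumption we wish to examine.

In this paper the regression may depend on all $p$ coordinates in an arbitrary measurable way. We assume that the predictor is uniform on a sphere, that its conditional densities given the response are bounded, and that $n\le p/(\log p)^7$. We consider methods that are invariant under rotations of the predictor. Our main result, Theorem 1, bounds the total variation distance between the regression and a $k$-dimensional version of it, as seen by such methods, in terms of the trailing eigenvalues of an explicit matrix. The bound is uniform over all these regressions. It has three consequences.

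First, every such regression looks like one of order $k$ when $k\gg n^2/p$, and this rate is sharp. Second, for a response with finitely many classes of non-vanishing probability and $n\le p^\gamma$, $\gamma<1$, the same matrix gives the boundary between orders that can and cannot be established. Third, in that setting the order that can be established has a finite ceiling, which we compute. For a binary response it takes the values $0,1,2,4,8,\ldots$, rising as $n$ passes $p^{1/2},p^{3/4},p^{5/6},p^{7/8},\ldots$. In this range, no invariant analysis can refute the assumption of a bounded order. To our knowledge, no result of this kind was available for regressions without index structure.

Several ingredients have precedents. Our matrix solves a simplified form of the state evolution equation of approximate message passing; see Troiani et al. (2024). Tree expansions are familiar there (Bayati et al., 2015; Montanari & Wein, 2022), as are tensor contractions in invariant testing (Kunisky et al., 2024). Trees that are paths correspond to the iterative Hessian transformation of Cook & Li (2002). The proof uses the cavity method (Talagrand, 2011). It also passes from testing to prediction, as in Yao (1982), by means of a paired ghost sample like that of Steinke & Zakynthinou (2020).

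## 2. THE IDEA OF A UNIVERSAL CANDIDATE MATRIX

Let $X$ have the uniform distribution $\sigma$ on $\{x\in\mathbb R^p:\|x\|^2=p\}$, so that $E(X)=0$ and $\mathrm{var}(X)=I_p$. Let $Y$ have distribution $\nu$ on any measurable space. We identify a regression with $\nu$ and the density $\ell(\cdot,y)$ of $X$ given $Y=y$ relative to $\sigma$. Both may change with $p$. For a constant $B\ge2$, we assume
$$\ell(x,y)\le B. \tag{1}$$
This holds for every categorical or sliced response whose classes have probability at least $1/B$, including noiseless classifiers. It also holds, for some $B$, if $Y$ is a uniformly bounded function of $X$ plus independent logistic noise.

The order $d$ is the smallest dimension of a subspace $W$ such that $Y\perp\!\!\!\perp X\mid P_WX$, where $P_W$ is the projection on $W$. For any $W$, let $\ell_W$ be the average of $\ell$ over the orthogonal transformations of $x$ that fix $W$ pointwise. The regression $\ell_W$ satisfies (1), leaves the law of $(P_WX,Y)$ unchanged, and has order at most $\dim W$.

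A procedure, possibly randomized, is invariant if its output distribution is unchanged when all the $X_i$ are multiplied by one orthogonal matrix. Predictor augmentation with an equivariant candidate matrix is invariant, and so is any function of the responses and the inner products $X_i^{\intercal}X_j$. Let $\delta_n(\ell,\ell')$ be the largest difference between the rejection probabilities of an invariant test under $\ell$ and $\ell'$, based on $n$ observations. Equivalently, it is the total variation distance between the two laws of $(\Gamma X_i,Y_i)_{i\le n}$, where $\Gamma$ is an unobserved uniform orthogonal matrix.

Call $\widehat d$ valid at level $\alpha$ if $P(\widehat d>d)\le\alpha$ for all regressions satisfying (1). Every valid invariant procedure obeys
$$P_\ell(\widehat d>\dim W)\le\alpha+\delta_n(\ell,\ell_W). \tag{2}$$
For a valid procedure that is not invariant, (2) holds on average over rotations of $\ell$.

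We now construct the matrix that selects $W$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or tensor. Let $h_l(x)$ be the projection of $x^{\otimes l}$ on the symmetric traceless tensors, scaled so that $E\langle A,h_l(X)\rangle^2=\|A\|^2$ for every such tensor $A$. Define the inverse moments
$$A_l^y=E\{h_l(X)\mid Y=y\}.$$
Thus $A_0^y=1$ and $A_1^y=E(X\mid Y=y)$. These are the coefficients of $\ell(\cdot,y)$ in spherical harmonics, so (1) gives $\sum_{l\ge0}\|A_l^y\|^2\le B$.

Consider a rooted tree $\tau$ with $|\tau|$ vertices, each labelled by a value of the response. If the root has label $y$ and branches $\tau_1,\ldots,\tau_{l-1}$, define the vector
$$v(\tau)=A_l^y\{\,\cdot\,,v(\tau_1),\ldots,v(\tau_{l-1})\}\in\mathbb R^p.$$
A single vertex gives $A_1^y$. If $Y\perp\!\!\!\perp X\mid P_WX$, then $v(\tau)$ is fixed by every orthogonal map that fixes $W$ pointwise, and hence lies in $W$.

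Let $M_m$ be the sum of $E\{v(\tau)v(\tau)^{\intercal}\}$ over all ordered rooted trees with $m$ vertices, the labels being drawn independently from $\nu$. Then $M_1$ is the sliced inverse regression matrix $M_{\rm SIR}$. Our candidate matrix is
$$M(z)=\sum_{m\ge1}z^mM_m .$$
There are at most $4^m$ ordered trees with $m$ vertices, so
$$\mathrm{tr}\,M_m\le(4B)^m,\qquad \mathrm{tr}\,M(z)\le8Bz\quad\{0<z\le1/(8B)\}. \tag{3}$$
Regard $A_l^y$ as a $p\times p^{l-1}$ matrix. Splitting each tree at its root gives
$$M(z)=z\Psi\{M(z)\},\qquad \Psi(Q)=\sum_{l\ge1}E\{A_l^YQ^{\otimes(l-1)}(A_l^Y)^{\intercal}\}. \tag{4}$$
The map $\Psi$ is increasing on positive semi-definite matrices.

*Example* 1. If $\ell(x,y)=\ell(-x,y)$, then $A_1^y=0$. Every tree has a leaf, so $M(z)=0$, however large the order is.

*Example* 2. Let $Y$ be binary with log-odds $x_1+x_1x_2$. A single vertex gives the first coordinate direction, and the second first appears in a tree with two vertices. The two positive eigenvalues of $M(z)$ are of orders $z$ and $z^2$.

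## 3. A MOTIVATING SPECIAL CASE

We first explain why a regression with $M_{\rm SIR}=0$ looks like pure noise. The argument rests on two lemmas, which we state in the generality needed later.

Write $\epsilon=n/p$. Unless stated otherwise, $c$, $C$ and $C_0$ are positive constants depending only on $B$, and $p\ge C$. We assume one of
$$n\le p/(\log p)^7, \tag{5a}$$
$$n\le cp,\qquad \ell\ge1/B,\qquad \textstyle\sum_{l}l^3E\|A_l^Y\|^2\le B. \tag{5b}$$
Condition (5a) places no further restriction on the regression. Condition (5b) reaches sample sizes proportional to $p$ when the regression is noisy and smooth. Put $r=\epsilon^{1/2}\log p$ under (5a), and $r=\epsilon^{1/2}$ under (5b).

In the rotated experiment, $\Gamma$ is uniform and, given $\Gamma$, the observations $Z_i=(X_i,Y_i)$ are independent with density $\ell(\Gamma^{\intercal}x,y)$ relative to $\sigma\otimes\nu$. The first lemma says that two regressions can be told apart only if their difference can be predicted.

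LEMMA 1. *Let $\Delta=\ell-\ell_W$ and $\ell^s=\ell_W+s\Delta$ for $0<s<1$. In the rotated experiment generated by $\ell^s$, let*
$$\psi_i=E\{(\Delta/\ell^s)(\Gamma^{\intercal}X_i,Y_i)\mid Z_1,\ldots,Z_{2n}\}.$$
*Then $\delta_n(\ell,\ell_W)\le2\int_0^1\{nE_s(\psi_{2n}^2)\}^{1/2}\,ds$.*

Replacing the observations one at a time would give a factor $n$ in place of $n^{1/2}$, which would be too large here.

To control prediction, we measure what the data reveal about a rotated tensor or function $T$ by
$$S_j(T)^2=E\|E(\Gamma T\mid Z_1,\ldots,Z_j)\|^2 .$$
Here $\Gamma$ acts on every index of a tensor, and on $g\in L^2(\sigma)$ by $\Gamma g=g(\Gamma^{\intercal}\cdot)$.

A network is a tensor built from finitely many symmetric traceless tensors, called its vertices. One forms their tensor product and contracts some pairs of indices, each pair joining two different vertices. Scalars and vectors are allowed as vertices. The weight $w(T)$ is the product of the norms of the vertices. If $T$ has $m$ free indices and $Q\ge0$, write $\|T\|_Q^2=\langle T,Q^{\otimes m}T\rangle$.

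LEMMA 2. *There is a constant $C_0\ge1$ with the following property. Suppose (1) and either (5a) or (5b) hold, and that $Q\ge0$ satisfies*
$$\mathrm{tr}\,Q\le1/8,\qquad \Psi(2Q)\le\frac{4}{C_0\epsilon}Q+\frac{16B}{p}I_p. \tag{6}$$
*Then, for every $j\le2n$ and every network $T$ with $m$ free indices,*
$$S_j(T)^2\le\|T\|_Q^2+C_0m^2w(T)^2/p .$$

If $M_{\rm SIR}=0$, then $\Psi(0)=0$, and $Q=0$ satisfies (6). Lemma 2 then says that only a fraction of order $1/p$ of each low-degree inverse moment can be learned. Lemma 1 multiplies this fraction by $n$, which leaves it negligible. In general, a multiple of $M(C_0\epsilon)$ satisfies (6), and it describes how much can be learned in each direction.

## 4. THE REDUCTION THEOREM

The preceding discussion suggests discarding the directions in which the candidate matrix is small. The next theorem bounds the cost of doing so.

THEOREM 1. *Suppose (1) and either (5a) or (5b) hold. Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $M(C_0n/p)$. For $0\le k\le p/2$, let $W$ be spanned by its first $k$ eigenvectors. Then*
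$$\delta_n(\ell,\ell_W)\le C\Big(p\sum_{j>k}\lambda_j^2\Big)^{1/2}+Cr .$$

The constants do not depend on $k$, on the response space, or on the order of $\ell$, which may be $p$. The theorem places no limit on computation. Nor is it confined to estimators of the order: when the bound is small, every invariant statistic has nearly the same distribution under $\ell$ and $\ell_W$.

The remainder cannot be dropped. For the indicator of $|x_1|>1$ we have $M(z)=0$, but the within-class sample covariance matrices reveal the dependence once $n/p$ is large.

By (3), the eigenvalues sum to at most $Cn/p$, so only a limited number of them can matter.

THEOREM 2. *(i) Under the conditions of Theorem 1,*
$$\delta_n(\ell,\ell_W)\le Cn\{p(k+1)\}^{-1/2}+Cr .$$
*In particular, under (5a) this tends to zero, uniformly in $\ell$, if $kp/n^2\to\infty$.*

*(ii) If $n\le p$, $k\ge1$ and $kp/n^2\to0$, there are regressions $\ell\le2$ such that $\delta_n(\ell,\ell')\to1$, uniformly over all regressions $\ell'$ of order at most $k$ that satisfy (1).*

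The response in part (ii) takes $8k$ values. With a fixed number of values, far fewer directions are visible.

## 5. ORDER DETERMINATION WITH A SLICED RESPONSE

Let $Y\in\{1,\ldots,H\}$ with $H\ge2$ fixed. We first construct an estimator that matches Theorem 1. The vectors $v(\tau)$ cannot be estimated consistently when $n\ll p$, but their inner products have unbiased estimators of small variance.

Fix $t\ge1$, and let $\mathcal T$ be the set of ordered rooted trees with at most $t$ vertices and labels in $\{1,\ldots,H\}$. Split the sample into $2t$ blocks of size $\lfloor n/(2t)\rfloor$. For $\tau\in\mathcal T$, assign its vertices to distinct blocks among the first $t$. Compute $\widehat v(\tau)$ by the recursion for $v(\tau)$, replacing $A_l^y$ at each vertex by the average of $1(Y_i=y)h_l(X_i)$ over its block. Compute $\widetilde v(\tau)$ in the same way from the last $t$ blocks. Put
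$$\widehat G_{\tau\tau'}=\epsilon^{(|\tau|+|\tau'|)/2}\,\widehat v(\tau)^{\intercal}\widetilde v(\tau'),\qquad K=|\mathcal T|^2(1+4t)^{2t}.$$
Let $\widehat d_t$ be the number of singular values of $\widehat G$ that exceed $\{K/(\alpha p)\}^{1/2}$. This estimator is invariant, needs no knowledge of the regression, and takes polynomial time for fixed $t$. Its threshold is conservative, and we use it as a theoretical benchmark.

THEOREM 3. *For $2t\le n\le p$ and $0<\alpha<1$, every regression with $H$ classes satisfies $P(\widehat d_t>d)\le\alpha$. Suppose further that $n\to\infty$, that $n\le p^\gamma$ for a fixed $\gamma<1$, that $t\ge1/\{2(1-\gamma)\}$, and that the class probabilities are at least $1/B$. For any sequence of such regressions and fixed $k$ and $\alpha$, the following hold.*

*(i) If $p^{1/2}\lambda_{k+1}\{M(n/p)\}\to\infty$, then $P(\widehat d_t>k)\to1$.*

*(ii) If $p^{1/2}\lambda_{k+1}\{M(n/p)\}\to0$, then $\delta_n(\ell,\ell_W)\to0$ for some $W$ of dimension $k$. Hence every valid invariant procedure has $\limsup P(\widehat d>k)\le\alpha$.*

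Thus the order that can be established is the numerical rank of $M(n/p)$ at resolution $p^{-1/2}$. In Example 2, the first direction is established at $n\gg p^{1/2}$ and the second at $n\gg p^{3/4}$. When $n=o(p^{3/4})$, (3) shows that $M(n/p)$ may be replaced by $(n/p)M_{\rm SIR}$. Higher inverse moments then add nothing to the boundary.

We next maximize over all regressions. Let $N_H(t)$ be the number of non-isomorphic rooted trees with at most $t$ vertices, each vertex having one of $H-1$ colours. Set $N_H(0)=0$.

THEOREM 4. *(i) Suppose $Y$ has $H$ classes, and that (1) and either (5a) or (5b) hold. For every $t\ge0$ there is a subspace $W$ with $\dim W\le N_H(t)$ and*
$$\delta_n(\ell,\ell_W)\le Cp^{1/2}(Cn/p)^{t+1}+Cr .$$
*For fixed $t$ and $n=o\{p^{1-1/(2t+2)}\}$, this tends to zero uniformly in $\ell$.*

*(ii) Fix $t\ge1$. If $n\le p$ and $n/p^{1-1/(2t)}\to\infty$, there are regressions with $H$ classes and $\ell\le2$ for which $P\{\widehat d_t\ge N_H(t)\}\to1$ at every fixed level $\alpha$.*

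Together with (2), the theorem gives the exact ceilings in Table 1.

Table 1: The largest order that a valid invariant method can establish under (1), with $n\asymp p^\gamma$

| Range of $\gamma$ | $(0,1/2)$ | $(1/2,3/4)$ | $(3/4,5/6)$ | $(5/6,7/8)$ | $(7/8,9/10)$ |
|---|---|---|---|---|---|
| $H=2$ | 0 | 1 | 2 | 4 | 8 |
| $H=3$ | 0 | 2 | 6 | 20 | 72 |
| $H=10$ | 0 | 9 | 90 | 1224 | 19476 |

Part (i) allows $t$ to grow. Since $N_H(t)\le(4H)^t$, the choice $t=\lceil2\log p/\log(p/n)\rceil$ shows that an order of $p^{o(1)}$ suffices throughout the range (5a).

## 6. ADJUSTMENT FOR OTHER PREDICTORS

The reduction does not need an exactly uniform predictor. Suppose $X$ lies on the sphere and its conditional densities $\ell(\cdot,y)$ relative to $\sigma$ satisfy (1), but its marginal law is otherwise arbitrary. Define $\ell_W$ and $\delta_n$ as before. The order of $\ell_W$ is still at most $\dim W$, although its predictor distribution may differ from that of $\ell$.

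COROLLARY 1. *In this setting, $\delta_n(\ell,\ell_W)\to0$ uniformly in $\ell$, for a suitable $W$ of dimension at most $k$, in each of the following cases:*

*(i) $n=o\{p/(\log p)^7\}$ and $kp/n^2\to\infty$;*

*(ii) $Y$ has $H\ge1$ classes, $t$ is fixed, $n=o\{p^{1-1/(2t+2)}\}$ and $k=N_{H+1}(t)$.*

The case $H=1$ is unsupervised. It bounds the number of non-uniform components that an invariant method can establish in a bounded density on the sphere.

For a normal predictor, Theorem 1 applies to the direction of $X$ with $(Y,\|X\|)$ as the response, provided that pair satisfies its conditions. The reduced regression then depends on $P_WX$ and $\|X\|$. The norm cannot be omitted. For $Y=1(\|X\|^2>p)$ the covariance of $Y$ and $\|X\|^2$ is of order $p^{1/2}$, whereas it is at most $k^{1/2}$ in any binary regression of order $k$.

Three questions remain open. We do not know whether the logarithm in (5a) can be removed without the extra conditions in (5b). We have proved Theorem 4 sharp only for fixed $t$. Finally, Theorem 2(ii) separates $\ell$ from each low-order regression by its own test, so for a general response the order that one valid procedure can establish may be smaller than $n^2/p$. We also stress that sparse methods are not invariant. They can exceed these ceilings when the coordinate system is informative.

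## SUPPLEMENTARY MATERIAL

### S1. Preliminary bounds

Let $J=\lceil\log p\rceil$. The constant $c$ in (5b) is chosen last, so in both cases we may take $\epsilon$ smaller than any given constant depending on $B$.

Contracting two tensors along any set of indices gives a norm at most the product of their norms. Adding one vertex at a time therefore yields
$$\|T\|\le w(T). \tag{S1}$$
This remains true if the vertices are not traceless, or if a projection matrix is inserted in a contraction.

In the rotated experiment, write $\langle\cdot\rangle_j$ for the posterior mean over $\Gamma$ given $Z_1,\ldots,Z_j$. The predictive density of $Z_{j+1}$ is $D_j(x,y)=\langle\ell(\Gamma^{\intercal}x,y)\rangle_j$.

LEMMA A. *Assume (1) and either (5a) or (5b), and let $j\le2n$.*

*(i) If $g\in L^2(\sigma)$ contains only harmonics of degree greater than $J$, then $S_j(T\otimes g)^2\le Cp^{-3}\|T\|^2\|g\|^2$ for every tensor $T$.*

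*(ii) For every $y$, $E[\sigma\{x:D_j(x,y)<1/B\}]\le Cp^{-3}$.*

*Proof.* Put $N=2n$, and reveal $Z_i$ and $U_i=\Gamma^{\intercal}X_i$ for all $i\le N$. Marginally the $U_i$ are independent and uniform, so their span $\mathcal U$ is a uniform $N$-dimensional subspace. Given what is revealed, $\Gamma$ is uniform subject to $\Gamma U_i=X_i$. The conditional mean of $\Gamma T$ is therefore $\Gamma\Pi_{\mathcal U}T$, where $\Pi_{\mathcal U}$ averages over the orthogonal group of $\mathcal U^\perp$. By Jensen's inequality, $S_j(T\otimes g)^2\le E\|\Pi_{\mathcal U}(T\otimes g)\|^2$.

Let $\mathcal H_l$ and $\mathcal V_a$ be the spaces of harmonic polynomials of degree $l$ on $\mathbb R^p$ and of degree $a$ on $\mathcal U^\perp$. Decompose polynomials on both spaces into harmonics times powers of the squared norm. Comparing the decompositions shows that $\mathcal V_a$ occurs in $\mathcal H_l$ with multiplicity $\binom{N+l-a-1}{l-a}$ for $a\le l$, and that nothing else occurs. Since $\dim\mathcal H_l\ge\binom{p+l-2}{l}$, this multiplicity divided by $\dim\mathcal H_l$ is at most
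$$\rho_l=\prod_{i=0}^{l-1}\frac{N+i}{p-1+i}.$$
The sequence $\rho_l$ decreases, and $\rho_J\le e^{-3J}\le p^{-3}$.

Let $g_a$ and $T_a$ be the components of $g$ and $T$ of type $\mathcal V_a$. The projection $g\mapsto g_a$, averaged over $\mathcal U$, commutes with rotations and so is a scalar on each $\mathcal H_l$. Taking traces shows that this scalar is at most $\rho_l\dim\mathcal V_a$. Let $h$ be uniform on the orthogonal group of $\mathcal U^\perp$. Schur's orthogonality relations give
$$\|\Pi_{\mathcal U}(T\otimes g)\|^2=E_h(\langle hT,T\rangle\langle hg,g\rangle)\le\sum_{a\ge0}\frac{\|T_a\|^2\|g_a\|^2}{\dim\mathcal V_a}.$$
The terms with $a\le2$ have total expectation at most $3\rho_J\|T\|^2\|g\|^2$. For $a\ge3$ we have $\dim\mathcal V_a\ge p^3/C$. This proves (i).

Part (ii) is trivial under (5b), so assume (5a). Let $x$ be uniform and independent of everything else. Then $D_j(x,y)$ is a conditional expectation of a nonnegative variable distributed as
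$$\Phi=\{\Pi_{\mathcal U_0}\Gamma\ell(\cdot,y)\}(x),$$
where $\mathcal U_0$ is fixed and $\Gamma$ is uniform on $SO(p)$. Split $\ell$ by degree, and write accordingly $\Phi=1+\sum_{l=1}^J\Phi_l+\Phi_>$. The case $a=0$ above gives $E\Phi_l^2\le B\rho_l$ and $E\Phi_>^2\le Bp^{-3}$.

We use hypercontractivity in the following form (Bakry et al., 2014, Ch. 5). On a compact connected manifold with Ricci curvature at least $\kappa>0$, an eigenfunction $f$ of the Laplacian with eigenvalue $-\lambda$ satisfies $\|f\|_q\le(q-1)^{\lambda/(2\kappa)}\|f\|_2$ for $q\ge2$, the norms being taken under normalized volume. On the product of $SO(p)$ and the unit sphere we may take $\kappa=(p-2)/2$, and $\Phi_l$ has $\lambda=2l(l+p-2)$. Hence $\|\Phi_l\|_q\le q^{3l}(B\rho_l)^{1/2}$ for $l\le J$.

Take $q=3\log p$. Since $\rho_l\le\{3(\log p)^{-7}\}^l$ for $l\le J$, we have $\|\sum_{l=1}^J\Phi_l\|_q\le1/(8e)$ for large $p$. Markov's inequality, applied to this sum and to $\Phi_>$, gives $P(\Phi<3/4)\le Cp^{-3}$. Finally, by Jensen's inequality,
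$$P(D_j<1/2)\le4E(3/4-\Phi)_+\le3P(\Phi<3/4).$$
As $B\ge2$, (ii) follows. ∎

### S2. Removing one observation

Let $T\cdot A$ denote the contraction of the first free index of $T$ with one index of $A$. If $T$ is a network, so are $T\otimes A_l^y$ and $T\cdot A_l^y$, each with weight $w(T)\|A_l^y\|$.

LEMMA B. *Assume (1) and either (5a) or (5b). There is $C_1\ge1$, depending only on $B$, such that for $j\le2n$ and every network $T$ with $m\ge1$ free indices,*
$$S_j(T)^2\le C_1\epsilon\sum_{l=0}^J\int\{(l+1)S_{j-1}(T\otimes A_l^y)^2+l\,S_{j-1}(T\cdot A_l^y)^2\}\,\nu(dy)+C_1\frac{m^2w(T)^2}{p}.$$
*The sum is absent when $j=0$.*

*Proof.* Let $F=\langle\Gamma T\rangle_j$. Let $P$ project on the span of $X_1,\ldots,X_j$, and let $R=I_p-P$, which has rank $q=p-j$. A superscript $(i)$ means that a matrix acts on the $i$th index. We bound the two terms in $\|F\|^2=\|R^{(1)}F\|^2+\|P^{(1)}F\|^2$.

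*The part orthogonal to the sample.* The posterior is invariant under rotations that fix $X_1,\ldots,X_j$, and hence so is $F$. Let $e_1,\ldots,e_q$ be an orthonormal basis of the range of $R$, and let $L_{ab}=e_ae_b^{\intercal}-e_be_a^{\intercal}$. Differentiating the invariance gives $\sum_{i=1}^mL_{ab}^{(i)}F=0$. Apply $L_{ab}^{(1)}$ and sum over $a<b$, using
$$\sum_{a<b}L_{ab}^2=-(q-1)R,\qquad \sum_{a<b}L_{ab}\otimes L_{ab}=\sum_{a,b}\big(e_ae_b^{\intercal}\otimes e_ae_b^{\intercal}-e_ae_b^{\intercal}\otimes e_be_a^{\intercal}\big).$$
In the last expression, the first operator contracts two indices against $R$ and then tensors with $R$. The second projects two indices and exchanges them. Writing $\mathrm{tr}_{1i}^R$ for contraction of indices $1$ and $i$ against $R$, we obtain
$$(q-1)\|R^{(1)}F\|\le\sum_{i=2}^m\big(q^{1/2}\|\mathrm{tr}_{1i}^RF\|+\|F\|\big). \tag{S2}$$

By Jensen's inequality, $E\|\mathrm{tr}_{1i}^RF\|^2\le E\|\mathrm{tr}_{1i}^{R'}T\|^2$, where $R'=\Gamma^{\intercal}R\Gamma$ is a uniformly distributed projection. If the two indices belong to different vertices, (S1) bounds this by $w(T)^2$.

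Suppose they belong to the same vertex $A$. The symmetric traceless matrices form an irreducible representation, so each such matrix $A'$ satisfies
$$E\langle R',A'\rangle^2\le\frac{p\|A'\|^2}{p(p+1)/2-1}\le\|A'\|^2 .$$
Summing over the matrix slices of $A$ gives $E\|\mathrm{tr}^{R'}A\|^2\le\|A\|^2$, and (S1) again gives the bound $w(T)^2$. Thus (S2) implies $E\|R^{(1)}F\|^2\le Cm^2w(T)^2/p$.

*The part in the span of the sample.* When $j/p$ is below an absolute constant, the Gram matrix of $j$ independent uniform points has smallest eigenvalue at least $p/2$, except with probability $2e^{-p/C}$ (Vershynin, 2012, Theorem 5.58). Let $F(x)$ be the contraction of the first index of $F$ with $x$. By exchangeability,
$$E\|P^{(1)}F\|^2\le4\epsilon E\|F(X_j)\|^2+2e^{-p/C}w(T)^2 .$$
Put $N(x,y)=\langle(\Gamma T)(x)\,\ell(\Gamma^{\intercal}x,y)\rangle_{j-1}$. Bayes' formula gives
$$E\|F(X_j)\|^2=E\iint\frac{\|N\|^2}{D_{j-1}}\,d\sigma\,d\nu\le B\,E\iint\|N\|^2d\sigma\,d\nu+Cp^{-2}w(T)^2 .$$
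On the set $\{D_{j-1}<1/B\}$ we used $\|N\|\le p^{1/2}w(T)D_{j-1}$ and Lemma A(ii).

Split $\ell$ by degree, and write accordingly $N=\sum_{l=0}^JN_l+N_>$. Since $\|x\|^2=p$, Lemma A(i) gives $E\int\|N_>\|^2d\sigma\le Cp^{-2}w(T)^2$. The coordinates of $N_l$ are sums of products of a linear function and a harmonic of degree $l$, so they contain only the degrees $l\pm1$. Hence $\int\|\sum_lN_l\|^2d\sigma\le2\sum_l\int\|N_l\|^2d\sigma$.

Let $\zeta\sim N(0,I_p)$ and $\kappa_l=E\|\zeta\|^{2l}/p^l$, which is nondecreasing in $l$. For symmetric traceless $A$, we have $\langle A,h_l(x)\rangle=(\kappa_l/l!)^{1/2}\langle A,x^{\otimes l}\rangle$. Put
$$G=\langle\Gamma(T\otimes A_l^y)\rangle_{j-1},\qquad G'=\langle\Gamma(T\cdot A_l^y)\rangle_{j-1}.$$
Then $N_l=(\kappa_l/l!)^{1/2}f$, where $f(x)$ contracts $G$ with $x$ in its first index and its last $l$ indices. Since $G$ is symmetric and traceless in those last indices, $f(\zeta)$ has only two Hermite components. The one of degree $l+1$ has mean square at most $(l+1)!\|G\|^2$. The one of degree $l-1$, absent if $l=0$, has mean square $l^2(l-1)!\|G'\|^2$. By homogeneity, $\int\|f\|^2d\sigma=E\|f(\zeta)\|^2/\kappa_{l+1}$. Therefore
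$$\int\|N_l\|^2d\sigma\le(l+1)\|G\|^2+l\|G'\|^2 .$$
Taking expectations and collecting the bounds proves the lemma. ∎

### S3. Proofs of Lemmas 1 and 2

*Proof of Lemma* 1. Let $0\le\phi\le1$ be a function of $n$ observations, and let $\xi_i=(\Delta/\ell^s)(\Gamma^{\intercal}X_i,Y_i)$. Then $dE_s(\phi)/ds=E_s(\phi\sum_{i\le n}\xi_i)$ and $E_s(\xi_i\mid\Gamma)=0$.

Draw independent uniform signs $\eta_1,\ldots,\eta_n$. Select $Z_i$ if $\eta_i=1$ and $Z_{n+i}$ otherwise, and let $\phi_\eta$ be $\phi$ evaluated at the selected sample. Given $\Gamma$ and the signs, the unselected observations are independent of $\phi_\eta$. Hence
$$\frac{d}{ds}E_s(\phi)=E_s\Big\{\phi_\eta\sum_{i\le n}\eta_i(\xi_i-\xi_{n+i})\Big\}=E_s\Big\{\phi_\eta\sum_{i\le n}\eta_i(\psi_i-\psi_{n+i})\Big\}.$$
The signs are independent of the $\psi_i$, so the last sum has second moment at most $4nE_s(\psi_{2n}^2)$. Apply the Cauchy–Schwarz inequality and integrate over $s$. ∎

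*Proof of Lemma* 2. Take $C_0=8C_1$. If $m=0$, then $S_j(T)=|T|=\|T\|_Q$. For $m\ge1$ we use induction on $j$, simultaneously for all networks. Lemma B gives the case $j=0$.

For the inductive step, insert the bound for $j-1$ in Lemma B. Since $Q\le I_p/8$,
$$\sum_l(l+1)E\|T\otimes A_l^Y\|_Q^2\le B\|T\|_Q^2 .$$
Since $l\le2^{l-1}$, (6) gives
$$\sum_l l\,E\|T\cdot A_l^Y\|_Q^2\le\langle T,\{\Psi(2Q)\otimes Q^{\otimes(m-1)}\}T\rangle\le\frac{\|T\|_Q^2}{2C_1\epsilon}+\frac{16B\,w(T)^2}{p}.$$
The new networks have at most $m+l$ free indices, and $(2l+1)(m+l)^2\le2m^2(l+1)^3$. With $\Lambda=\sum_{l=0}^J(l+1)^3E\|A_l^Y\|^2$, we obtain
$$S_j(T)^2\le\Big(C_1B\epsilon+\frac12\Big)\|T\|_Q^2+\big(16BC_1\epsilon+2C_1C_0\epsilon\Lambda+C_1\big)\frac{m^2w(T)^2}{p}.$$
Under (5a), $\epsilon\Lambda\le B(J+1)^3(\log p)^{-7}\to0$. Under (5b), $\Lambda\le1+8B$ and $c$ is small. In both cases we may assume $16BC_1\epsilon\le1$ and $4C_1\epsilon\Lambda\le1$. The two brackets are then at most $1$ and $C_0$. ∎

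### S4. Proof of Theorem 1

Put $M=M(C_0\epsilon)$, $Q=M/2$ and $P=P_W$. By (3) we may assume $\mathrm{tr}\,Q\le1/8$. Each $\ell^s$ is an average of rotations of $\ell$, so it inherits (1) and (5a) or (5b). We first verify (6) for $\ell^s$.

Suppress $y$, and write the $l$th inverse moment of $\ell_W$ as $P^{\otimes l}A_l+R_l$. Let $z,z'$ be independent uniform unit vectors in $W^\perp$. For a unit vector $u$,
$$\langle R_l,u^{\otimes l}\rangle=\sum_{a=1}^l\binom la\|u-Pu\|^a\big\langle A_l,(Pu)^{\otimes(l-a)}\otimes E(z^{\otimes a})\big\rangle .$$
Here $E(z)=0$, and for $a\ge2$ we have $\|E(z^{\otimes a})\|^2=E(z^{\intercal}z')^a\le1/(p-k)\le2/p$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach, 1938). Hence, for all unit vectors $u_1,\ldots,u_l$,
$$\langle R_l,u_1\otimes\cdots\otimes u_l\rangle^2\le2\cdot4^l\|A_l\|^2/p .$$
Expanding $Q$ in its eigenvectors, we deduce
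$$R_l(2Q)^{\otimes(l-1)}R_l^{\intercal}\le\frac{8\|A_l\|^2}{p}I_p,\qquad \|R_l\|_Q^2\le\frac{\|A_l\|^2}{p}. \tag{S3}$$

Since $W$ is spanned by eigenvectors of $M$, we have $PMP\le M$. Let $\Psi_s$ be the map (4) for $\ell^s$. Then $\Psi_1(2Q)=M/(C_0\epsilon)$, and by (S3),
$$\Psi_0(2Q)\le2P\Psi(PMP)P+\frac{16B}{p}I_p\le\frac{2M}{C_0\epsilon}+\frac{16B}{p}I_p .$$
By convexity, $\Psi_s(2Q)\le s\Psi_1(2Q)+(1-s)\Psi_0(2Q)$. So (6) holds for every $\ell^s$.

We now work in the experiment generated by $\ell^s$, with $j=2n-1$. We have $|\Delta|\le B$ and $|\Delta|\le\ell^s/\{s(1-s)\}$. Bayes' formula and Lemma A give
$$E_s(\psi_{2n}^2)=E\iint\frac{\langle\Delta(\Gamma^{\intercal}x,y)\rangle_j^2}{D_j(x,y)}\,d\sigma\,d\nu\le B\sum_{l=1}^J\int S_j(\Delta_l^y)^2\,\nu(dy)+\frac{Cp^{-3}}{s(1-s)} .$$
Here $\Delta_l=A_l-P^{\otimes l}A_l-R_l$ is the $l$th coefficient of $\Delta$. It is symmetric and traceless. Also $\|\Delta_l\|\le\|A_l\|$, because averaging over a group is an orthogonal projection. Lemma 2 and (S3) yield
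$$S_j(\Delta_l)^2\le2\|A_l-P^{\otimes l}A_l\|_Q^2+Cl^2\|A_l\|^2/p .$$

Let $Q_\perp=Q-PQP$. Since $P$ commutes with $Q$ and $A_l$ is symmetric,
$$\|A_l-P^{\otimes l}A_l\|_Q^2=\langle A_l,\{Q^{\otimes l}-(PQP)^{\otimes l}\}A_l\rangle\le l\,\langle A_l,(Q_\perp\otimes Q^{\otimes(l-1)})A_l\rangle .$$
Sum over $l$ and integrate over $y$. The result is at most
$$\mathrm{tr}\{Q_\perp\Psi(2Q)\}=\frac1{2C_0\epsilon}\sum_{i>k}\lambda_i^2 .$$
Moreover, $\epsilon\sum_{l\le J}l^2E\|A_l^Y\|^2\le Cr^2$. Therefore
$$nE_s(\psi_{2n}^2)\le Cp\sum_{i>k}\lambda_i^2+\frac{Cr^2}{s(1-s)} .$$
Since $\{s(1-s)\}^{-1/2}$ is integrable, Lemma 1 completes the proof. ∎

### S5. Proof of Theorem 2

Part (i) follows from (3) and $\sum_{j>k}\lambda_j^2\le(\mathrm{tr}\,M)^2/(k+1)$.

For (ii), note that $4k\le p$ eventually. Draw $\iota$ uniformly from $\{1,\ldots,4k\}$, independently of $X$. Let $Y=\pm e_\iota\in\mathbb R^{4k}$, with the sign of the $\iota$th coordinate of $X$. Then $\ell\le2$. The matrix $E(XY^{\intercal})$ has orthogonal columns of length $a/(4k)$, where $a\to(2/\pi)^{1/2}$.

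Let $\ell'$ be a regression on the same response space that has order at most $k$ and satisfies (1). Under $\ell'$, the matrix $L'=E(XY^{\intercal})$ has rank at most $k$, and at least $2k$ values of $\iota$ have probability at most $1/(2k)$. So there is a projection $\Pi$ of rank $k$, supported on those coordinates, with $L'\Pi=0$.

Average $XY^{\intercal}\Pi$ over each half of the sample, and let $V$ be the inner product of the two averages. This statistic is invariant. Its mean is zero under $\ell'$ and $a^2/(16k)$ under $\ell$. Under either law, $XY^{\intercal}\Pi$ lies in a space of dimension $pk$, and by (1) its covariance operator is at most $B/(2k)$ times the identity. Hence
$$\mathrm{var}(V)\le C\{p/(n^2k)+1/(nk^2)\}=o(k^{-2}).$$
Chebyshev's inequality gives the claim. ∎

### S6. Proof of Theorem 3

Let $\bar A_l^y=E\{1(Y=y)h_l(X)\}$, and let $\bar v(\tau)$ be the tree vector built from these tensors. Let $V$ have columns $\epsilon^{|\tau|/2}\bar v(\tau)$ for $\tau\in\mathcal T$, and put $G=V^{\intercal}V$. By the symmetry argument in §2, $G$ has rank at most $d$. Independence of the blocks gives $E(\widehat G)=G$.

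The product $\widehat v(\tau)^{\intercal}\widetilde v(\tau')$ contracts independent tensors along a tree with $m=|\tau|+|\tau'|\le2t$ vertices. Each tensor is the sum of its mean, which has norm at most one, and a centred error whose covariance operator is at most $4t/n$ times the identity. Expand the product according to the set $U$ of vertices at which the error is taken. The resulting terms are uncorrelated.

The term for a nonempty $U$ pairs the tensor product of the errors with a fixed tensor. That tensor consists of the contracted means and one identity matrix for each edge inside $U$. There are at most $|U|-1$ such edges, so its squared norm is at most $p^{|U|-1}$. Since $\epsilon\le1$,
$$\mathrm{var}(\widehat G_{\tau\tau'})\le\epsilon^m\sum_{U\ne\emptyset}(4t/n)^{|U|}p^{|U|-1}\le(1+4t)^{2t}/p .$$
Thus $E\|\widehat G-G\|^2\le K/p$. The inequalities of Weyl and Markov give validity. They also give
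$$P(\widehat d_t>k)\to1\quad\text{whenever}\quad p^{1/2}\lambda_{k+1}(G)\to\infty. \tag{S4}$$

Now impose the further conditions, and let $M^{(t)}=\sum_{m\le t}\epsilon^mM_m$. We have $\bar v(\tau)=\pi(\tau)v(\tau)$, where $\pi(\tau)\ge B^{-t}$ is the product of the probabilities of the labels. Hence $VV^{\intercal}\ge B^{-t}M^{(t)}$. By (3) and the choice of $t$, the terms with $m>t$ in $M(\epsilon)$ and in $M(C_0\epsilon)$ have total trace $O(\epsilon^{t+1})=o(p^{-1/2})$. Part (i) now follows from (S4).

For (ii), $M^{(t)}$ has rank at most $|\mathcal T|$ and $M^{(t)}\le M(\epsilon)$. Therefore
$$\sum_{j>k}\lambda_j\{M(C_0\epsilon)\}\le C_0^t|\mathcal T|\,\lambda_{k+1}\{M(\epsilon)\}+o(p^{-1/2})=o(p^{-1/2}).$$
Apply Theorem 1 and (2). ∎

### S7. Proof of Theorem 4

(i) For $l\ge1$ we have $\sum_yP(Y=y)A_l^y=0$, so one label can be eliminated by linearity. The tensors are symmetric, so the ordering of branches is immaterial. Hence the vectors $v(\tau)$ with $|\tau|\le t$ span a space of dimension at most $N=N_H(t)$. By (3), the eigenvalues of $M(C_0\epsilon)$ after the $N$th sum to at most $2(4BC_0\epsilon)^{t+1}$. If $N\le p/2$, apply Theorem 1. Otherwise apply Theorem 2(i) with $k=\lfloor p/2\rfloor$.

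(ii) Index the first $N$ coordinate vectors $e_\tau$ by the coloured trees counted by $N_H(t)$, with colours $1,\ldots,H-1$. For $y<H$ and $1\le l\le t$, define a symmetric tensor on $\mathbb R^N$ by
$$F_l^y=\sum_\tau\mathrm{sym}(e_\tau\otimes e_{\tau_1}\otimes\cdots\otimes e_{\tau_{l-1}}).$$
The sum is over the trees whose root has colour $y$ and exactly $l-1$ branches $\tau_1,\ldots,\tau_{l-1}$. Let $u(\tau)$ be the tree vectors built from these tensors. We claim that
$$u(\tau)=a_\tau e_\tau+\text{a combination of the }e_{\tau'}\text{ with }|\tau'|<|\tau|,\qquad a_\tau>0. \tag{S5}$$

This is clear for a single vertex. Suppose it holds for the branches $\tau_i$ of $\tau$, and consider the coefficient of $e_\omega$ in $u(\tau)$, where $|\omega|\ge|\tau|$. A contributing summand of $F_l^y$ has $e_\omega$ as one factor, and its other factors are paired with the $u(\tau_i)$. Those factors are indexed by trees of sizes at most $|\tau_i|<|\omega|$. So $\omega$ is the largest tree in the summand, and the others are its branches. It follows that $|\omega|\le1+\sum_i|\tau_i|=|\tau|$. Equality must hold, which forces the branches of $\omega$ to be the $\tau_i$. Thus $\omega=\tau$, and the coefficient is positive. This proves (S5), so the $u(\tau)$ are linearly independent.

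Choose bounded continuous functions $g_y$ on $\mathbb R^N$ that have standard normal mean zero and normalized Hermite coefficients $F_1^y,\ldots,F_t^y$. They exist because no nonzero polynomial is orthogonal to all bounded continuous functions. For $y<H$, set
$$P(Y=y\mid X=x)=1/H+\eta g_y(x_1,\ldots,x_N),$$
and give the remaining probability to class $H$. For a small fixed $\eta>0$ this is a regression with $\ell\le2$.

As $p\to\infty$, the first $N$ coordinates of $X$ converge in distribution, and with all moments, to a standard normal vector. For a unit vector $u$, $\langle h_l(x),u^{\otimes l}\rangle$ is $(\kappa_l/l!)^{1/2}$ times the monic orthogonal polynomial of degree $l$ in $u^{\intercal}x$. It therefore converges to the normalized Hermite polynomial. So the restriction of $\bar A_l^y$ to $\mathbb R^N$ converges to $\eta F_l^y$.

All tree vectors lie in $\mathbb R^N$, and hence $\bar v(\tau)\to\eta^{|\tau|}u(\tau)$. By linear independence, $\liminf\epsilon^{-t}\lambda_N(G)>0$. The assumption on $n$ says that $p^{1/2}\epsilon^t\to\infty$, and (S4) completes the proof. ∎

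### S8. Proof of Corollary 1

Let $f\le B$ be the marginal density of $X$. Form an enlarged regression as follows. With probability $1/(2B)$, draw from the given law. Otherwise report a new label, and draw $X$ from the density proportional to $1-f/(2B)$. That density is at most $2$. The enlarged regression therefore satisfies (1), and its predictor is uniform.

Among $n'=\lceil4Bn\rceil$ observations, at least $n$ carry an original label with probability at least $1/2$. The pattern of original and new labels has the same law before and after averaging over $W^\perp$. Given that pattern, the observations with original labels are a sample from $\ell$ or from $\ell_W$, respectively. Thus $\delta_n(\ell,\ell_W)$ is at most twice the corresponding distance for the enlarged regression at sample size $n'$. Apply Theorem 2(i) with $\min(k,\lfloor p/2\rfloor)$ in place of $k$, or Theorem 4(i) with $H+1$ classes. ∎
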